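# Vertex-centric link prediction from low-dimensional embeddings: the exact ceiling

Claude

*Autonomous unpublished manuscript*

Menand and Seshadhri observed that node embeddings with excellent AUC often rank the neighbors of individual vertices poorly. They asked whether low-dimensional embeddings can score well on their vertex-centric measure, VCMPR. We answer this question for the predictors they study, which are weighted Hadamard products of embedding vectors. On sparse, well-mixed graphs, the answer depends on the number $q$ of negative weights: the best possible average VCMPR is asymptotically $(q+1)/(q+2)$. No assumption is made on vector lengths, precision, or training. We exhibit a model of overlapping communities, with test degree $\Delta$, in which Common Neighbors is almost perfect and embeddings have AUC close to one. In this model the ceiling is reached in dimension $O(\Delta)$ and does not move until dimension $\Omega(\Delta\log n/\log\Delta)$. It disappears by dimension $O(\Delta\log n)$. For fixed-dimensional dot products, we also determine the best recall on every bounded-degree graph.

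Node Embeddings | Link Prediction | VCMPR | Negative Eigenvalues | Turán Problems

A recommendation system shows each user a short list, and it is judged by what is on that list. Menand and Seshadhri (1) introduced VCMPR to measure this for link prediction. They found low scores across many embedding methods and posed the *VCMPR challenge*: find low-dimensional embeddings with high VCMPR plots.

As evidence of an obstruction, they proved a rank bound. If linearly many pairs each carry a constant share of the total absolute score of their endpoints, then the rank is nearly linear. But a pair can be ranked first while carrying a tiny share, so their theorem does not bound VCMPR. It remained open whether low dimension limits the rankings themselves, and by how much.

**Our results.** We determine the limit. On a well-mixed sparse graph, a low-dimensional dot product can recover half of an average vertex's neighbors, and no more. One negative weight raises the ceiling to $2/3$, and a second raises it to $3/4$. Over a wide range, additional coordinates with positive weights gain nothing. We also find the best height of the VCMPR plot at each point.

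> **Significance Statement.** When an embedding predicts links poorly, a natural remedy is to increase its dimension. We prove that on a broad class of sparse graphs this remedy stalls at an explicit accuracy, while AUC can be nearly perfect. That accuracy is determined by the signs of the classifier's weights.

**The predictors and the VCMPR scores.** Let $E_{tr}$ and $E_{test}$ be disjoint edge sets on a set $V$ of $n$ vertices. Write $\deg(u)$ for the test degree of $u$ and $\Delta$ for its average. Each test edge gives two ordered pairs, called *arcs*. A *predictor of dimension $d$* has scores
$$s(u,v)=\sum_{a=1}^d w_a f_u(a)f_v(a)+b_u+b_v ,$$
with arbitrary vectors $f_u\in\mathbb R^d$, weights $w_a$, and biases $b_u$. This includes logistic regression on Hadamard products, the classifier used in (1).

The *candidates* for $u$ are the vertices $v\ne u$ with $uv\notin E_{tr}$. The *threshold* $t_u$ is the $(k+1)$-th largest candidate score, and $u$ *lists* the candidates scoring above $t_u$. (With at most $k$ candidates, take $t_u$ below all of their scores.) Breaking ties by a fixed vertex order amounts to perturbing the biases, so our upper bounds cover that convention too.

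Let $\mathrm{hits}(u)$ count the test neighbors that $u$ lists. Then
$$\mathrm{VCMPR}(u)=\frac{\mathrm{hits}(u)}{\min(k,\deg(u))},$$
with value zero at isolated vertices. Let $\mathrm{Plot}(x)$ be the fraction of vertices with VCMPR at least $x$. The *recall* is $\sum_u\mathrm{hits}(u)/(n\Delta)$.

**The ceiling.** We assume that a bilinear test with a margin cannot fire much more often on test edges than on random pairs.

**Definition 0.1.** *The test graph is $(\rho,\eta)$-mixing if, for all vectors $a_u,a'_u$ in the unit ball of any Euclidean space,*
$$\Pr_{(u,v)\text{ an arc}}[a_u\cdot a'_v\ge\rho]\ \le\ \Pr_{(u,v)\in V^2}[a_u\cdot a'_v>0]+\eta .$$

Every sufficiently good regular spectral expander is mixing (Lemma 2.3).

**Theorem 0.2.** *For every integer $q\ge0$ and every $\varepsilon\in(0,1)$ there are $\eta,c,C>0$ with the following property. Fix $\rho\in(0,\eta]$ and let $n$ be sufficiently large. Suppose that the test graph is $(\rho,\eta)$-mixing, $1/\eta\le\Delta\le k\le\sqrt n$, and $|E_{tr}|\le n^{3/2}$. Consider predictors with at most $q$ negative weights.*

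*(i) Every such predictor of dimension $d\le c\log n/(\rho^2\log(1/\rho))$ satisfies*
$$\text{average VCMPR}\le\frac{q+1}{q+2}+\varepsilon,\qquad \mathrm{Plot}(x)\le(q+1)(1-x)+\varepsilon\quad(0\le x\le1).$$

*(ii) In dimension at most $C\Delta$, some such predictor has average VCMPR at least $\frac{q+1}{q+2}-\varepsilon$. For each $x$, some such predictor has $\mathrm{Plot}(x)\ge\min\{1,(q+1)(1-x)\}-\varepsilon$.*

The upper bound holds even if the predictor is built with knowledge of the test edges.

**A setting where links are predictable.** In the *community model*, we draw $\lfloor\mu n\rfloor$ communities, each consisting of $g$ independent uniform vertices. Distinct vertices in a common community are adjacent. Each edge goes to $E_{test}$ independently with probability $1/5$, and otherwise to $E_{tr}$. In this model we write $\Delta=\mu g(g-1)/5$, the limiting average test degree.

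**Theorem 0.3.** *For all $q$ and $\varepsilon$ there are $g,\mu_0,c,C$ such that the following hold with probability $1-o(1)$, for fixed $\mu\ge\mu_0$ and $3\Delta\le k\le\sqrt n$.*

*(a) Common Neighbors has average VCMPR at least $1-\varepsilon$.*

*(b) A dot product predictor of dimension at most $C\Delta$ has AUC at least $1-\varepsilon$.*

*(c) For $C\Delta\le d\le c\Delta\log n/\log\Delta$, the best average VCMPR in dimension $d$ with at most $q$ negative weights is within $\varepsilon$ of $(q+1)/(q+2)$.*

*(d) A dot product predictor of dimension at most $C\Delta\log n$ has average VCMPR at least $1-\varepsilon$.*

*The lower bounds in (b)–(d) are attained, in expectation, by randomized constructions that see only $E_{tr}$.*

**The role of clustering.** Graphs made of small clusters do not mix. For dot products we can account for this exactly. Let $Q_S$ be the largest fraction of test edges that lie inside the parts of a partition of $V$ into sets of size at most $S$.

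**Theorem 0.4.** *Suppose that test degrees are at most $k$, training degrees are at most $D$, and $\Delta\ge1$.*

*(i) There is $S=S(d,k,D,\varepsilon)$ such that every predictor of dimension $d$ without negative weights has recall at most $(1+Q_S)/2+\varepsilon$.*

*(ii) For every $S$, some dot product predictor of dimension $O(k/\varepsilon^2+S/\varepsilon)$ has recall at least $(1+Q_S)/2-\varepsilon$.*

Under these hypotheses, recall equals average VCMPR when the test graph is regular.

**Theoretical explanation.** Call a test edge *found* if at least one endpoint lists the other, and *mutual* if both do. A dot product can arrange the vertices in layers so that each vertex lists its neighbors in higher layers. This finds almost every edge, but only from one side.

Mutual edges between large sets require negative weights. Our main technical statement is that, among large sets pairwise joined by found edges, the pattern of mutual edges has a *vertex cover* of size $q$. So the best design has $q$ special classes and one layered class. A special class loses all its internal arcs, and the layered class loses half of its own. Optimizing the class sizes gives a loss of $1/(q+2)$.

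**A. More on geometries and the VCMPR challenge.** Cosine similarity and negative squared Euclidean distance are predictors with $q=0$. Hyperbolic distance ranks candidates as the Lorentz product does, which has $q=1$. Theorem 0.2(i) therefore bounds these geometries by $1/2$, $1/2$, and $2/3$, respectively.

The positive answer to the challenge is also explicit. Given any predicted graph of maximum degree $D\le k$, the construction in §2 retains a $1-\varepsilon$ fraction of its correct predictions in expectation. It uses $O(1/\varepsilon)$ negative weights and dimension $O(D/\varepsilon^2)$. By Theorem 0.3, $\Omega(1/\varepsilon)$ negative weights are needed if the dimension is to be independent of $n$.

**B. Broader Context and Related Work.** The rank bounds in (1, 2) concern the values of dot products. Chanpuriya et al. (3) avoid the bound of (2) using asymmetric factorizations and the polynomial construction of Alon, Frankl, and Rödl (4). We use that construction too. Symmetrizing it, as in (5), represents a graph of maximum degree $D$ exactly with $O(D)$ negative weights.

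Negative weights are known to increase the expressive power of inner product models (6) and to help represent heterophily (7). Theorem 0.3 shows that they are needed even when every edge comes from a shared community.

Logarithmic or nearly logarithmic dimension bounds are known for exact distance representations of random regular graphs (8, 9). For retrieval with separate query and document vectors, dimension $2k$ suffices (10), and the cost of a margin is understood (11). These results do not give the fraction of neighbors that a symmetric predictor can recover. The closest precedent for Theorem 0.4 is the use of separators (12) to approximately realize Euclidean nearest-neighbor graphs (13).

Our upper bound uses sparse regularity (14), Motzkin–Straus symmetrization (15), and bounds on spherical codes (16). The centering step is an indefinite analogue of Forster's normalization (17) and of the conformal centering used by Spielman and Teng (18). Using random projections to represent graphs goes back to Frankl and Maehara (19).

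**C. Limitations.** The results are asymptotic, and the regularity lemma makes the required degrees very large. We do not claim that the ceiling accounts for the particular scores measured in (1). The constructions that attain it use high precision, and we do not show that standard training finds them. A factor $\log\Delta$ remains between parts (c) and (d) of Theorem 0.3.

## 1. Theoretical details

This section proves Theorem 0.2(i). We use two published results.

**Lemma 1.1.** *[Sparse regularity; (14), Theorem 4] For each $\gamma>0$ there is $m_0$ with the following property. Take a nonnegative $V\times V$ matrix with average entry at most one, where $n\ge m_0$. There is a partition $V_0,\dots,V_m$ with $1/\gamma\le m\le m_0$, $|V_0|<\gamma n$, and $|V_1|=\dots=|V_m|$, in which all but $\gamma m^2$ pairs $(i,j)\in[m]^2$ are regular. Here regular means that the average entry on $X\times Y$ is within $\gamma$ of the average on $V_i\times V_j$, whenever $X\subseteq V_i$ and $Y\subseteq V_j$ have size at least $\gamma|V_1|$.*

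**Lemma 1.2.** *[Kabatiansky–Levenshtein (16)] For every sufficiently small $\theta>0$ and all $p\ge p_0(\theta)$, a set of unit vectors in $\mathbb R^p$ with pairwise inner products at most $\theta$ has size at most $\exp(p\theta^2\log(1/\theta))$.*

This is the bound stated as Eq. 2.6 of (20). At angle $\arccos\theta$, its exponent per dimension is $(1/2+o(1))\theta^2\log(1/\theta)$ as $\theta\to0$.

We next record two consequences of mixing. Let $e(X,Y)$ count the arcs from $X$ to $Y$. Indicator functions in Definition 0.1 give
$$e(X,Y)\le\frac{\Delta}{n}|X||Y|+\eta n\Delta. \qquad [1]$$
Taking $X=\{u:\deg(u)>\Delta\}$ and $Y=V$ gives $\sum_u|\deg(u)-\Delta|\le2\eta n\Delta$. Since $k\ge\Delta$ and VCMPR is at most one,
$$\mathbb E_u\left|\mathrm{VCMPR}(u)-\frac{\mathrm{hits}(u)}{\Delta}\right|\le\mathbb E_u\left|\frac{\deg(u)}{\Delta}-1\right|\le2\eta. \qquad [2]$$
So average VCMPR and recall differ by at most $2\eta$.

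**A. Three lemmas from linear algebra.** The first lemma is the source of the vertex cover.

**Lemma 1.3.** *[Cover lemma] Let $S$ be a symmetric $N\times N$ matrix, let $T_i\in\mathbb R$ and $\lambda_i>0$, and put $\tau=1/(3N^3)$. Suppose that*
$$S_{ii}\le T_i-\lambda_i^2,\qquad |S_{ij}-\min(T_i,T_j)|\le\tau\lambda_i\lambda_j\quad(i\ne j).$$
*Let $H$ be a graph on $[N]$ whose edges satisfy $|T_i-T_j|\le\tau\lambda_i\lambda_j$. Then $H$ has a vertex cover $J$ such that $S$ is negative definite on a $|J|$-dimensional subspace of $\{\xi:\sum_i\xi_i=0\}$.*

*Proof.* Order the indices by nondecreasing $\lambda_i$. Let $J$ consist of the indices $j$ that have an earlier neighbor in $H$, and choose one such neighbor $p(j)$. This is a vertex cover. For real numbers $(c_j)_{j\in J}$, set
$$\xi=\sum_{j\in J}\frac{c_j}{\lambda_j}(e_j-e_{p(j)}),\qquad \psi_i=\lambda_i\xi_i .$$
For $j\in J$ we have $c_j=\psi_j+\sum_{l:p(l)=j}(\lambda_j/\lambda_l)c_l$, and these ratios are at most one. Expanding over the descendants of $j$ gives $|c_j|\le\|\psi\|_1$. In particular, $\psi\neq0$ whenever $c\neq 0$.

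On vectors with sum zero, the matrix $(\min(T_i,T_j))$ has the quadratic form $F(\xi)=\int(\sum_{i:T_i>t}\xi_i)^2\,dt$. So $\sqrt F$ is a seminorm there. Also $F(e_j-e_{p(j)})=|T_j-T_{p(j)}|\le\tau\lambda_j^2$. Hence $F(\xi)\le\tau\|c\|_1^2\le\tau N^3\|\psi\|_2^2$, and
$$\xi^TS\xi\le F(\xi)-\|\psi\|_2^2+\tau\|\psi\|_1^2\le-\tfrac13\|\psi\|_2^2 .\qquad\square$$

For the next two lemmas, $U$ is a finite set and averages over $U$ are uniform. Equip $\mathbb R^p\times\mathbb R^r$ with the form $B((x,y),(x',y'))=x\cdot x'-y\cdot y'$. Lengths are always Euclidean.

**Lemma 1.4.** *[Centering] Suppose $B(z_u,z_u)\ne0$ for all $u\in U$, and let $\kappa>0$. There is a linear map $G$ preserving $B$ such that the unit vectors $(x_u,y_u)=Gz_u/\|Gz_u\|$ satisfy $\|\mathbb E_u x_uy_u^T\|_{op}\le\kappa$.*

*Proof.* On maps preserving $B$, the function $\Phi(G)=\mathbb E_u\log\|Gz_u\|^2$ is at least $\mathbb E_u\log|B(z_u,z_u)|$. Choose $G$ with $\Phi(G)$ within $\kappa^2$ of the infimum.

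For unit vectors $a\in\mathbb R^p$ and $a'\in\mathbb R^r$, let $T(x,y)=((a'\cdot y)a,(a\cdot x)a')$. The map $T$ is symmetric with eigenvalues in $\{0,\pm1\}$, and $e^{tT}$ preserves $B$. Put $\phi(t)=\Phi(e^{tT}G)$. Then $\phi'(0)=4\,\mathbb E_u(a\cdot x_u)(a'\cdot y_u)$.

The second derivative of $\log\|e^{tT}z\|^2$ is the variance of a random variable in $[-2,2]$, so $\phi''\le4$. Thus $\inf\phi\le\phi(0)-\phi'(0)^2/8$, which forces $|\phi'(0)|\le\sqrt8\,\kappa$. □

**Lemma 1.5.** *[Cells] Let $z_u=(x_u,y_u)$, $u\in U$, be unit vectors, and let $\zeta>0$. There is a partition of $U$ into at most $\Lambda(\zeta,r)$ cells, on each of which $y_u$ varies by at most $\zeta$, with the following property. For every refinement, if $\bar z_u$ denotes the mean vector of the cell of $u$, then*
$$\mathbb E_{u,v}|B(z_u,z_v)-B(\bar z_u,\bar z_v)|\le4\zeta .$$

*Proof.* Let $\Pi$ project onto the eigenvectors of $\mathbb E z_uz_u^T$ with eigenvalue above $\zeta^2$. Its rank is at most $\zeta^{-2}$. Partition $U$ so that $(\Pi z_u,y_u)$ varies by at most $\zeta$ in each cell. The number of cells needed depends only on $\zeta$ and $r$.

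Let $\|a\|\le1$. The function $a\cdot(I-\Pi)z_u$ has second moment at most $\zeta^2$, and subtracting cell means cannot increase this. So $\mathbb E_u|a\cdot(z_u-\bar z_u)|\le2\zeta$. Apply this bound to both terms of $B(z_u-\bar z_u,z_v)+B(\bar z_u,z_v-\bar z_v)$. □

**B. Mutual edges have a small cover.** A set of test edges is *$(\delta,\gamma)$-dense* between disjoint sets $A$ and $A'$ if it has at least $\delta(\Delta/n)|X||Y|$ edges between $X$ and $Y$, for all $X\subseteq A$ and $Y\subseteq A'$ of relative size at least $\gamma$.

**Theorem 1.6.** *For all $q,N,\delta$ there are $\gamma,c>0$, and then for every $\alpha>0$ there is $\eta>0$, such that the following holds under the hypotheses of Theorem 0.2(i). Let $V_1,\dots,V_N$ be disjoint sets of equal size at least $\alpha n$, with the found edges $(\delta,\gamma)$-dense between every two. Let $H$ be a graph on $[N]$ such that the mutual edges are $(\delta,\gamma)$-dense between $V_i$ and $V_j$ whenever $ij\in H$. Then $H$ has a vertex cover of size at most $q$.*

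*Proof.* Set
$$r=q+N+1,\qquad\beta=\frac1{384r},\qquad K=36N^3,\qquad c=\frac1{5(64K)^2}.$$
We choose $\zeta$, $\gamma$, and $\eta$ sufficiently small, in that order. Only $\eta$ depends on $\alpha$. Put $\gamma'=2N\gamma$. Terms $o(1)$ refer to $n\to\infty$ with $\rho$ fixed.

Raise the thresholds slightly, without changing any list, so that $t_u\ne s(u,u)$ for all $u$. Call an ordered pair $(u,v)$ *exceptional* if $u=v$, if $uv\in E_{tr}$, or if one vertex lists the other. There are at most $5n^{3/2}$ exceptional pairs. All other pairs satisfy $s(u,v)\le\min(t_u,t_v)$.

*Step 1: Subtracting the thresholds.* Scan the vertices in increasing order of threshold. When some $V_i$ first contributes $\lfloor|V_1|/N\rfloor$ scanned vertices, keep those vertices. Discard the rest of that set and all other scanned vertices, and repeat with the remaining sets. After renumbering, we get subsets $A_i\subseteq V_i$ of this common size, with $t_u\le t_v$ whenever $u\in A_i$, $v\in A_j$, and $i<j$. The density hypotheses hold for the $A_i$ with $\gamma'$ in place of $\gamma$.

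On $U=\bigcup_iA_i$, define a symmetric matrix by
$$M(u,v)=\begin{cases}s(u,v)-t_u,&u\in A_i,\ v\in A_j,\ i<j,\\ s(u,v)-(t_u+t_v)/2,&u,v\in A_i.\end{cases}$$
It is nonpositive on nonexceptional pairs. Between different sets, $M>0$ on found edges and $M>|t_u-t_v|$ on mutual edges.

The subtracted matrix is $\sum_i(\phi_i\chi_i^T+\chi_i\phi_i^T)$, where $\phi_i=t\cdot\mathbf 1_{A_i}$ and $\chi_i=\frac12\mathbf 1_{A_i}+\sum_{j>i}\mathbf 1_{A_j}$. Each summand, and also the bias term, is a difference of two positive semidefinite matrices of rank at most one. So $M$ is the $B$-Gram matrix of vectors in $\mathbb R^{d+N+1}\times\mathbb R^r$. Its diagonal entries are nonzero.

Apply Lemma 1.4 with $\kappa=\beta/N$. We get unit vectors $z_u=(x_u,y_u)$ and numbers $\nu_u>0$ with
$$\hat M(u,v):=B(z_u,z_v)=\nu_u\nu_vM(u,v)\in[-1,1].$$
For each $u$,
$$\mathbb E_{v\in U}\hat M(u,v)(y_u\cdot y_v)=x_u^T(\mathbb E_vx_vy_v^T)y_u-\mathbb E_v(y_u\cdot y_v)^2 .$$
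Hence $\mathbb E_v|\hat M(u,v)|\ge\mathbb E_v(y_u\cdot y_v)^2-\beta/N$. Average over $u\in A_i$ and multiply by $N$:
$$\sum_j\mathbb E_{A_i\times A_j}|\hat M|\ \ge\ \mathbb E_{A_i\times A_i}(y_u\cdot y_v)^2-\beta\ \ge\ \frac{(\mathbb E_{A_i}\|y_u\|^2)^2}{r}-\beta. \qquad [3]$$
The last step is Cauchy–Schwarz for the eigenvalues of $\mathbb E_{A_i}y_uy_u^T$. It is the rank lemma used in (1), applied only to the negative coordinates.

*Step 2: Different sets are almost orthogonal.* Call a pair *tight* if $|\hat M(u,v)|\le2\rho$. Let $i\ne j$, and let $X\subseteq A_i$ and $Y\subseteq A_j$ have relative size at least $\gamma'$. Apply mixing to
$$a_u=(x_u,y_u,1)/\sqrt2\quad(u\in X),\qquad a'_v=(x_v,-y_v,2\rho)/\sqrt2\quad(v\in Y),$$
with all other vectors zero. On $X\times Y$ their inner product is $\hat M/2+\rho$. It exceeds $\rho$ on found edges, so at least $\delta|X||Y|-\eta n^2$ pairs in $X\times Y$ have $\hat M>-2\rho$. After removing the exceptional pairs, we conclude that
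$$\text{at least a }\delta/2\text{ fraction of }X\times Y\text{ is tight.} \qquad [4]$$

Apply Lemma 1.5 with parameter $\zeta$, and refine by the sets $A_i$. Write $\bar M(u,v)=B(\bar z_u,\bar z_v)$. If cells $X\subseteq A_i$ and $Y\subseteq A_j$ have relative size at least $\gamma'$, then [4] gives $|\bar M|\le2\rho+(2/\delta)\,\mathbb E_{X\times Y}|\hat M-\bar M|$ on $X\times Y$. Smaller cells cover at most a $\gamma'\Lambda(\zeta,r)$ fraction of each set. Therefore
$$\mathbb E_{A_i\times A_j}|\hat M|\le2\rho+(1+2/\delta)\,4\zeta N^2+2\gamma'\Lambda(\zeta,r)\le\beta/N. \qquad [5]$$

*Step 3: No set is degenerate.* Call $u$ *light* if $\|y_u\|^2\le1/4$, in which case $\hat M(u,u)\ge1/2$. Call $(u,u')\in A_i^2$ *good* if $u$ is light or $\hat M(u,u')\le-\beta$.

We claim that at least a $2\beta$ fraction of $A_i^2$ is good. This is clear if half of $A_i$ is light. Otherwise $\mathbb E_{A_i}\|y_u\|^2\ge1/8$, and [3] and [5] give $\mathbb E_{A_i^2}|\hat M|\ge4\beta$. Then $|\hat M|\ge\beta$ on at least a $3\beta$ fraction of the pairs, and the nonexceptional ones among these are good.

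*Step 4: Mutual edges force close thresholds.* Let $ij\in H$ with $i<j$, and let $t^*$ separate the thresholds of $A_i$ from those of $A_j$. On $A_i\times A_j$,
$$\nu_u\nu_v(t_v-t_u)=[\nu_u(t^*-t_u)]\,\nu_v+\nu_u\,[\nu_v(t_v-t^*)].$$
Each summand has the form $F(u)F'(v)$ with $F,F'\ge0$. For one summand, let $X\subseteq A_i$ and $Y\subseteq A_j$ consist of the $\lceil\gamma'|A_1|\rceil$ vertices with the largest values of $F$ and $F'$, respectively.

By mixing, at most an $\eta+o(1)$ fraction of all arcs lie in $U^2$ and have $\hat M\ge\rho$. Mutual edges from $X$ to $Y$ supply a larger fraction, at least $\delta|X||Y|/n^2$. So one of them has $\hat M(u,v)<\rho$, and hence $F(u)F'(v)<\rho$. The summand is therefore below $\rho$ throughout $(A_i\setminus X)\times(A_j\setminus Y)$.

Delete these sets for both summands and all edges of $H$. The remaining sets $A'_i$ satisfy
$$\nu_u\nu_v|t_u-t_v|\le2\rho\qquad(u\in A'_i,\ v\in A'_j,\ ij\in H). \qquad [6]$$
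Each $A_i$ loses at most $2N\lceil\gamma'|A_1|\rceil$ vertices. So at least $\beta|A_i|^2$ good pairs remain within $A'_i$.

*Step 5: Choosing representatives.* Pick $u_i,u'_i\in A_i$ for $i\in[N]$, independently and uniformly. With probability at least $\beta^N$, every pair $(u_i,u'_i)$ is good and lies within $A'_i$. We also require all $\ell=2N(N-1)$ pairs between different sets to be tight.

Impose these requirements one at a time. Given all the other chosen vertices, the earlier requirements confine the next pair to a product set $X\times Y$. By [4], for any such product set,
$$\Pr[\text{the pair is tight and in }X\times Y]\ge(\delta/2)\Pr[\text{the pair is in }X\times Y]-\gamma' .$$
So all requirements hold with probability at least $p_*=\beta^N(\delta/2)^\ell-\ell\gamma'>0$.

Apply Lemma 1.5 again, with parameter $\zeta'=\rho p_*/(100N^4)$. Refine by the sets $A_i$, the sets $A'_i$, and lightness. From now on, bars refer to this partition. Its number of cells is bounded independently of $n$, so cells smaller than $n^{0.9}$ cover $o(n)$ vertices. By Markov's inequality, the probability that some pair of representatives has $|\hat M-\bar M|>\rho$ is at most $16\zeta'N^4/\rho<p_*/2$.

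We can thus fix representatives that meet all the requirements, lie in cells of size at least $n^{0.9}$, and have $|\hat M-\bar M|\le\rho$ on every pair. Put $\sigma_i=\bar z_{u_i}+\bar z_{u'_i}$. Then
$$|B(\sigma_i,\sigma_j)|\le12\rho\qquad(i\ne j). \qquad [7]$$

*Step 6: Using the dimension.* We claim that
$$B(\sigma_i,\sigma_i)\le-K\rho. \qquad [8]$$
The left side expands into four averages of $\hat M$ over products of cells. Each is at most $o(1)$, because the cells are large and only exceptional pairs are positive. If $\hat M(u_i,u'_i)\le-\beta$, the sum is at most $-2\beta+2\rho+o(1)$, which proves [8].

Otherwise $u_i$ is light, and so is its whole cell $Z$. Let $\bar z=(\bar x,\bar y)$ be the mean of $Z$. It suffices to show that $B(\bar z,\bar z)\le-2K\rho$.

Suppose not. Then $\mathbb E_{Z^2}|\hat M|\le3K\rho$. So $|B(\bar z,\bar z)|\le3K\rho$, and at least half of the vertices $u\in Z$ satisfy $|B(z_u,\bar z)|\le6K\rho$. For any two such vertices, possibly equal,
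$$(x_u-\bar x)\cdot(x_v-\bar x)=B(z_u-\bar z,z_v-\bar z)+(y_u-\bar y)\cdot(y_v-\bar y)$$
is within $16K\rho$ of $\hat M(u,v)$. The vectors $x_u-\bar x$ therefore have squared length at least $1/4$. On nonexceptional pairs, their cosine is at most $\theta=64K\rho$.

We have at least $n^{0.9}/2$ such vertices and at most $5n^{3/2}$ exceptional pairs. By Turán's theorem, some $n^{1/4}$ of the vertices are pairwise nonexceptional. But the vectors lie in dimension $d+N+1$. Padding $d$ to its largest allowed value and applying Lemma 1.2, our choice of $c$ permits only $O(n^{1/5})$ of them. This contradiction proves [8].

*Step 7: Returning to the scores.* Write $\sigma_i=\sum_u\alpha_i(u)z_u$, where $\alpha_i\ge0$ is supported on $A'_i$ and has total mass two. Put $W_i=\sum_u\alpha_i(u)\nu_u$, and let $\pi_i$ be the probability distribution $\pi_i(u)=\alpha_i(u)\nu_u/W_i$. Define
$$S_{ij}=\mathbb E_{u\sim\pi_i,\,v\sim\pi_j}s(u,v),\qquad T_i=\mathbb E_{u\sim\pi_i}t_u,\qquad\lambda_i=\sqrt{K\rho}/W_i .$$
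The definition of $M$ gives, for all $i$ and $j$,
$$B(\sigma_i,\sigma_j)=W_iW_j\bigl(S_{ij}-\min(T_i,T_j)\bigr).$$
For $ij\in H$, [6] gives $W_iW_j|T_i-T_j|\le8\rho$. Since $12/K=1/(3N^3)$, these facts together with [7] and [8] verify the hypotheses of Lemma 1.3.

When $\sum_i\xi_i=0$, the biases cancel and
$$\xi^TS\xi=\sum_aw_a\Bigl(\sum_i\xi_i\,\mathbb E_{u\sim\pi_i}f_u(a)\Bigr)^2 .$$
This form cannot be negative definite on a subspace of dimension greater than $q$. So the cover given by Lemma 1.3 has size at most $q$. □

**C. From covers to VCMPR.** We now count how many arcs can be listed.

*Proof.* (of Theorem 0.2(i)) Let $\delta=\varepsilon/(20(q+1))$. Choose $c$ and $\gamma\le\delta^2$ so that Theorem 1.6 applies for all $N\le2^{q+2}$. Take $m_0$ from Lemma 1.1, set $\alpha=1/(2m_0)$, and choose $\eta$ sufficiently small. All densities below are relative to $\Delta/n$. By [1], the test edges have density at most $1+\gamma$ between any two sets of size at least $\gamma\alpha n$.

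*The average.* Let $h$ equal $1$ on mutual edges, $1/2$ on other found edges, and $0$ elsewhere. The average entry of $(n/\Delta)h$ is the recall. Apply Lemma 1.1 to this matrix. For a regular pair $i\ne j$ with average entry $D_{ij}$, set
$$\omega_{ij}=\begin{cases}1,&D_{ij}\ge1/2+2\delta,\\1/2,&2\delta\le D_{ij}<1/2+2\delta.\end{cases}$$
Set $\omega_{ij}=0$ in all other cases, including $i=j$.

If $\omega_{ij}>0$, the found edges are $(\delta,\gamma)$-dense between $V_i$ and $V_j$. If $\omega_{ij}=1$, so are the mutual edges, since their density on large subsets is at least $2(D_{ij}-\gamma)-(1+\gamma)\ge\delta$. Irregular pairs, diagonal pairs, and $V_0$ contribute at most $8\gamma$ to the recall. Hence
$$\text{recall}\le\max_p\,p^T\omega p+10\delta,$$
where $p$ ranges over probability vectors on $[m]$.

Take a maximizer with minimal support $I$. Then $\omega_{ij}>0$ for distinct $i,j\in I$. Otherwise the objective would be affine in the direction $e_i-e_j$, and we could shrink the support.

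The graph of pairs in $I$ with $\omega_{ij}=1$ has a vertex cover $J$ of size at most $q$. To see this, suppose it has none. Pick an uncovered edge, branch on which endpoint to add to the cover, and continue for $q+1$ levels. The edges picked span at most $2^{q+2}$ indices, and any cover of them has at least $q+1$ elements. This contradicts Theorem 1.6.

Since $\omega\le1/2$ on $(I\setminus J)^2$, Cauchy–Schwarz gives
$$1-p^T\omega p\ \ge\ \sum_{j\in J}p_j^2+\frac12\Bigl(\sum_{i\notin J}p_i\Bigr)^2\ \ge\ \frac1{|J|+2}\ \ge\ \frac1{q+2}.$$
Together with [2], this proves the bound on the average.

*The plot.* Fix $x$, and let $R=\{u:\mathrm{hits}(u)\ge(x-\delta)\Delta\}$. By [2], $\mathrm{Plot}(x)\le|R|/n+\delta$. Apply Lemma 1.1 to $n/\Delta$ times the indicator of the mutual edges. Join $i\ne j$ if their pair is regular with density at least $2\delta$. By Theorem 1.6, this graph has no clique of size $q+2$.

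Call $i$ *active* if $|R\cap V_i|\ge\delta|V_i|$ and $(i,j)$ is irregular for at most $\delta m$ indices $j$. At most $3\delta n$ vertices of $R$ lie outside the active parts. For active $i$, let $X_i$ consist of the $\lceil\gamma|V_i|\rceil$ vertices of $R\cap V_i$ with the highest thresholds.

Repeatedly select the remaining active index $i$ that maximizes $\min_{u\in X_i}t_u$. Remove it, together with all remaining active indices not joined to it. The selected indices form a clique, so there are at most $q+1$ rounds.

Consider the round that selects $i$. Let $W$ be the union of $(R\cap V_j)\setminus X_j$ over the indices $j$ removed in this round. No threshold in $W$ exceeds a threshold in $X_i$. So whenever a vertex of $X_i$ lists a test neighbor in $W$, the edge is mutual.

There are at most $7\delta\Delta|X_i|$ such edges. Regular pairs $(i,j)$ with $j\neq i$ contribute at most $3\delta\Delta|X_i|$, and the remaining parts contribute at most $4\delta\Delta|X_i|$. Using [1] for all other hits,
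$$(x-\delta)\Delta|X_i|\le e(X_i,V\setminus W)+7\delta\Delta|X_i|\le\bigl(1-|W|/n+8\delta\bigr)\Delta|X_i| .$$
Thus $|W|\le(1-x+9\delta)n$. The sets $X_j$ have total size at most $\delta n$. Summing over the rounds gives
$$\mathrm{Plot}(x)\le(q+1)(1-x+9\delta)+5\delta\le(q+1)(1-x)+\varepsilon.\qquad\square$$

## 2. Constructions and examples

**A. Reaching the ceiling.** We start from the polynomial construction of (3, 4).

**Lemma 2.1.** *Let $P$ be a graph of maximum degree at most $D$ whose vertices are divided into $m$ groups. There are $\kappa>0$ and vectors $h_u$ of length at most one, in dimension $O(m^2D)$, with the following property. For $u,v$ in different groups, $h_u\cdot h_v\ge\kappa$ if $uv\in P$, and $h_u\cdot h_v\le-\kappa$ otherwise.*

*Proof.* Identify the vertices with $1,\dots,n$. Use a separate block of $2D+1$ coordinates for each pair of groups. A vertex $v$ in one group of the pair receives $(1,v,\dots,v^{2D})$. A vertex $u$ in the other receives the coefficients of the polynomial $\frac12-\prod_{v':uv'\in P}(t-v')^2$. Their inner product is $1/2$ on edges and at most $-1/2$ otherwise. Finally, rescale all vectors by a common factor. □

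**Lemma 2.2.** *Let $P$ have maximum degree at most $D\le k$. Divide its vertices into $q$ special classes and $L$ ordered layers. There is a predictor of dimension $O((q+L)^2D)$, with $q$ negative weights and no biases, with the following property. Each $u$ lists every candidate $v$ with $uv\in P$, except possibly when they are in the same class or layer, or when $v$ is in a lower layer than $u$.*

*Proof.* The inverse of the matrix $(\min(i,j))_{i,j\le L}$ is tridiagonal, with absolute row sums at most four. So $(\min(i,j))-I/4$ is positive semidefinite. Let it be the Gram matrix of $\phi_1,\dots,\phi_L\in\mathbb R^L$. Take $h_u$ and $\kappa$ from Lemma 2.1, put $A=8L/\kappa$, and set
$$f_u=\begin{cases}(\phi_i,\ h_u/4,\ 0),&u\text{ in layer }i,\\(0,\ Ah_u,\ 2Ae_j),&u\text{ in special class }j.\end{cases}$$
The last $q$ coordinates have weight $-1$, and the others have weight $1$.

Suppose $u$ is in a special class. Its scores within that class are at most $-3A^2$. Outside the class, its scores are positive exactly on its $P$-neighbors.

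Suppose $u$ is in layer $i$. Its scores in its own and lower layers are at most $i-\frac14+\frac1{16}$. In higher layers they equal $i+h_u\cdot h_v/16$. In special classes they are at least $2L$ on $P$-neighbors and negative otherwise. So exactly the promised neighbors score above $i$.

In both cases, the at most $k$ promised neighbors strictly outrank all other vertices. □

Now assign the vertices independently, using probability $1/(q+2)$ for each special class and $2/(L(q+2))$ for each layer. An arc of $P$ falls under an exception in Lemma 2.2 with probability
$$\frac q{(q+2)^2}+\frac4{(q+2)^2}\cdot\frac{L+1}{2L}\le\frac1{q+2}+\frac1L. \qquad [9]$$

*Proof.* (of Theorem 0.2(ii)) By [1], deleting at most a $2\eta$ fraction of the test edges leaves a graph $P$ of maximum degree at most $\lceil\Delta\rceil\le k$. Take $L=\lceil2/\varepsilon\rceil$. The bound on the average follows from [9] and [2].

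For the plot, put $\delta=\varepsilon/(2(q+1))$ and $p=\min\{1/(q+1),\,1-x-\delta\}$. There is nothing to prove if $p\le0$. Otherwise use two layers. Give probability $p$ to each special class and to the lower layer, and the remaining probability to the upper layer.

A vertex outside the upper layer can miss a $P$-neighbor only if they share a group. These events are independent, with probability $p\le1-x-\delta$. All but an $O(\eta/\delta)$ fraction of the vertices have $P$-degree at least $(1-\delta/4)\Delta$ and test degree at most $(1+\delta/4)\Delta$. By Chebyshev's inequality, such a vertex, when outside the upper layer, has VCMPR below $x$ with probability $O(1/(\delta^2\Delta))$. Since $\Delta\ge1/\eta$, the expected value of $\mathrm{Plot}(x)$ is at least $(q+1)p-O(\eta/\delta^2)$, as required. □

**B. Expanders and overlapping communities.** We verify Definition 0.1 for two families.

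**Lemma 2.3.** *(i) For all $\rho,\eta>0$ there is $\lambda>0$ such that a $\Delta$-regular graph is $(\rho,\eta)$-mixing if all its nontrivial eigenvalues have absolute value at most $\lambda\Delta$.*

*(ii) There is an absolute constant $C_0$ such that, for fixed $g,\mu,\eta$, the test graph of the community model is $(C_0/(\eta\sqrt\mu),\eta)$-mixing with probability $1-o(1)$.*

*Proof.* Let $\phi(t)$ be zero for $t\le0$, one for $t\ge\rho$, and linear in between. It suffices to compare the averages of $\phi(a_u\cdot a'_v)$ over arcs and over all pairs.

(i) Approximate $\phi$ within $\eta/3$ on $[-1,1]$ by a polynomial. For each $j$, apply the eigenvalue bound to the coordinates of $a_u^{\otimes j}$ and $(a'_v)^{\otimes j}$. By Cauchy–Schwarz, the two averages of $(a_u\cdot a'_v)^j$ differ by at most $\lambda$. Now take $\lambda$ small in terms of the polynomial's coefficients.

(ii) Let $m=\lfloor\mu n\rfloor$, and fix an ordered pair of positions within a community. For community $i$, let $u_i,v_i$ be the vertices in these positions, and let $\xi_i$ be an independent coin of bias $1/5$. Put
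$$Z=\sup_{a,a'}\Bigl(\frac1m\sum_i\xi_i\,\phi(a_{u_i}\cdot a'_{v_i})-\frac15\,\mathbb E_{u,v}\phi(a_u\cdot a'_v)\Bigr).$$
The function $\phi$ is $(1/\rho)$-Lipschitz and vanishes at zero. Symmetrization and contraction (21) give
$$\mathbb EZ\le\frac2{\rho m}\,\mathbb E\sup_{a,a'}\sum_i\epsilon_i\,a_{u_i}\cdot a'_{v_i},$$
where the $\epsilon_i$ are independent uniform signs. By Grothendieck's inequality, restricting all $a_u,a'_u$ to $\pm1$ changes this supremum by at most a constant factor. There are $4^n$ such choices, so the expected maximum is $O(\sqrt{mn})$. Thus $\mathbb EZ=O(1/(\rho\sqrt\mu))$.

Changing one community changes $Z$ by at most $1/m$. By McDiarmid's inequality, $Z\le\mathbb EZ+o(1)$ with probability $1-o(1)$. Average over the $g(g-1)$ pairs of positions. Loops and repeated pairs affect only $o(n)$ arcs, so the claim follows. □

*Proof.* (of Theorem 0.3) Choose $g$ with $\Pr[\mathrm{Bin}(g-2,16/25)\le1]\le\varepsilon/4$. Then choose $\eta$ small and $\mu_0$ large. By Lemma 2.3, the test graph is $(\rho,\eta)$-mixing with $\rho=\Theta(\Delta^{-1/2})$, where the constants depend on $q$ and $\varepsilon$. Theorem 0.2(i) gives the upper bound in (c).

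Let $P_0$ consist of the non-training pairs with at least two common training neighbors. By the law of large numbers, $P_0$ contains at least a $1-\varepsilon/4-o(1)$ fraction of the test edges.

Call a vertex *typical* if its radius-eight neighborhood in the vertex–community incidence graph is a tree. A first-moment count shows that all but $o(n)$ vertices are typical. A typical vertex has at most $g$ common neighbors with any other vertex, and at most one unless they share a community. In particular, all its $P_0$-edges are test edges.

Put $D=\lceil2\Delta\rceil$. Obtain $P$ by deleting from $P_0$ all edges at vertices of $P_0$-degree above $D$. By [1] and [2], this deletes an $O(\eta)+o(1)$ fraction of the test edges. So $P$ depends only on the training graph, has maximum degree at most $D$, and contains a $1-\varepsilon/3$ fraction of the test edges. Common Neighbors lists every arc of $P$, which proves (a). Lemma 2.2 and [9] give the lower bound in (c).

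For (b) and (d), define $F_u=e_u+D^{-1/2}\sum_{v:uv\in P}e_v\in\mathbb R^n$. Then $\|F_u\|^2\le2$, and for $u\ne v$,
$$F_u\cdot F_v=2D^{-1/2}\,\mathbf 1[uv\in P]+|N_P(u)\cap N_P(v)|/D .$$
Apply a Gaussian random projection to $d$ dimensions. Each inner product is estimated without bias and with variance at most $8/d$. So its error reaches $D^{-1/2}$ with probability at most $8D/d$.

The original inner products are at least $2D^{-1/2}$ on $P$, and vanish on all but $O(D^2n)$ pairs. AUC is the probability that a random test edge outscores a random non-test pair. Its expectation is therefore at least $1-\varepsilon/3-16D/d-o(1)$. This proves (b).

For a suitable $d=O(D\log n)$, the Johnson–Lindenstrauss lemma makes every error smaller than $D^{-1/2}/2$, with probability $1-o(1)$. At a typical vertex, the original inner products outside $P$ are at most $g/D\le D^{-1/2}$. So every typical vertex lists all its $P$-neighbors, which proves (d). □

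**C. Dot products on arbitrary graphs.** We use the separator theorem of Miller, Teng, Thurston, and Vavasis (12). Suppose that no point of $\mathbb R^d$ lies in more than $\Lambda$ of $n$ given balls. Then deleting $O_d(\Lambda^{1/d}n^{1-1/d})$ balls leaves an intersection graph whose components have size at most $\frac{d+1}{d+2}n$.

*Proof.* (of Theorem 0.4) (i) Absorb the nonnegative weights into the vectors, and put $R_u=\|f_u\|^2+2b_u-t_u$. Let $\Gamma$ be the graph of pairs with $2s(u,v)>t_u+t_v$. Equivalently,
$$uv\in\Gamma\iff\|f_u-f_v\|^2<R_u+R_v .$$
This graph contains every mutual edge. Each of its edges is a training edge or has an endpoint listing the other. So its cliques have size at most $2k+D+1$.

For each $u$ with $R_u>0$, draw the ball of radius $\sqrt{R_u}$ about $f_u$. Consider the balls containing a point $z$. Two of them are adjacent in $\Gamma$ if their centers make an acute angle at $z$, or if both centers equal $z$. Covering the directions by $O_d(1)$ narrow cones shows that $z$ lies in $O_d(k+D)$ balls.

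Vertices with $R_u\le0$ are pairwise nonadjacent, and each lies in the interior of the ball of each of its neighbors. Move them slightly and represent them by tiny disjoint balls. Then $\Gamma$ is a subgraph of an intersection graph with $\Lambda=O_d(k+D)$.

Apply the separator theorem recursively until all components have size at most $S$. Charge each separator equally to the vertices of the component it splits. The charges to a vertex form a geometrically bounded sum, so $O_{d,k,D}(nS^{-1/d})$ vertices are deleted in total. For large $S$ they meet at most $\varepsilon|E_{test}|$ test edges. Treating them as singleton parts, we see that at most a $Q_S+\varepsilon$ fraction of the test edges is mutual. Every other test edge contributes at most one hit, which proves (i).

(ii) Take a partition attaining $Q_S$. Assign each part independently to a uniformly random one of $L=\lceil1/\varepsilon\rceil$ layers. Take $h_u$ from Lemma 2.1 for the test graph and these layers, and take $\phi_i$ from the proof of Lemma 2.2.

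Give the parts distinct unit vectors in $\mathbb R^2$, and let $\psi_u$ be the vector of the part containing $u$. Within each part, choose vectors $h'_u\in\mathbb R^S$ with inner product $2$ on test edges and $-2$ on other distinct pairs. They exist because the Gram matrix may have a large diagonal. For $u$ in layer $i$, set
$$f_u=(\phi_i,\ \psi_u/2,\ \tau h_u,\ \tau h'_u),$$
where different layers use disjoint coordinates for the second and fourth entries.

At $\tau=0$, the score of $u$ equals $i$ on its own part and on higher layers, and is strictly smaller elsewhere. For small $\tau>0$, the other vertices scoring above $i$ are exactly the test neighbors of $u$ in its own part or in higher layers. The expected recall is therefore at least $Q_S+(1-Q_S)(1-1/L)/2\ge(1+Q_S)/2-\varepsilon$. □

---

1. N Menand, C Seshadhri, Link prediction using low-dimensional node embeddings: The measurement problem. *Proc. Natl. Acad. Sci.* **121**, e2312527121 (2024).
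2. C Seshadhri, A Sharma, A Stolman, A Goel, The impossibility of low-rank representations for triangle-rich complex networks. *Proc. Natl. Acad. Sci.* **117**, 5631–5637 (2020).
3. S Chanpuriya, C Musco, K Sotiropoulos, CE Tsourakakis, Node embeddings and exact low-rank representations of complex networks in *NeurIPS* (2020).
4. N Alon, P Frankl, V Rödl, Geometrical realization of set systems and probabilistic communication complexity in *FOCS* (1985).
5. S Chanpuriya, et al., Exact representation of sparse networks with symmetric nonnegative embeddings. arXiv:2111.03030 (2021).
6. G Kim, A Okuno, K Fukui, H Shimodaira, Representation learning with weighted inner product for universal approximation of general similarities. arXiv:1902.10409 (2019).
7. A Peysakhovich, et al., Pseudo-Euclidean attract-repel embeddings for undirected graphs. arXiv:2106.09671 (2021).
8. DJ Altschuler, K Tikhomirov, Universal geometric non-embedding of random regular graphs. arXiv:2501.09142 (2025).
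9. S Snoeck, N Bergam, N Verma, Compressibility barriers to neighborhood-preserving data visualization. arXiv:2508.07119 (2025).
10. Z Wang, et al., $\mathbb R^{2k}$ is theoretically large enough for embedding-based top-$k$ retrieval. arXiv:2601.20844 (2026).
11. K Bangachev, G Bresler, J Kogan, Y Polyanskiy, Is dimensionality a barrier for retrieval models? arXiv:2605.23556 (2026).
12. GL Miller, SH Teng, W Thurston, SA Vavasis, Separators for sphere-packings and nearest neighbor graphs. *J. ACM* **44**, 1–29 (1997).
13. T Schibler, S Suri, J Xue, Embedding graphs as Euclidean kNN-graphs. arXiv:2504.06503 (2025).
14. A Scott, Szemerédi's regularity lemma for matrices and sparse graphs. *Comb. Probab. Comput.* **20**, 455–466 (2011). Theorem numbering as in arXiv:1010.0628.
15. TS Motzkin, EG Straus, Maxima for graphs and a new proof of a theorem of Turán. *Can. J. Math.* **17**, 533–540 (1965).
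16. GA Kabatiansky, VI Levenshtein, Bounds for packings on a sphere and in space. *Probl. Inf. Transm.* **14**, 1–17 (1978).
17. J Forster, A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. Syst. Sci.* **65**, 612–625 (2002).
18. DA Spielman, SH Teng, Spectral partitioning works: Planar graphs and finite element meshes. *Linear Algebra Appl.* **421**, 284–305 (2007).
19. P Frankl, H Maehara, The Johnson–Lindenstrauss lemma and the sphericity of some graphs. *J. Comb. Theory Ser. B* **44**, 355–362 (1988).
20. H Cohn, Y Zhao, Sphere packing bounds via spherical codes. *Duke Math. J.* **163**, 1965–2002 (2014).
21. M Ledoux, M Talagrand, *Probability in Banach Spaces* (Springer, 1991).
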